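# Monotone bargaining cannot be solved with $O(m+n)$ payoff queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the monotone bargaining game of Gurvich and Koshevoy, two players own $m$ and $n$ ordered items. Each chooses a non-decreasing mapping from her or his items to those of the opponent, and the outcome is a pair of items matched by both mappings. A pure Nash equilibrium always exists. It can be verified from the payoffs of $m+n-1$ outcomes, and in a win-lose game it can be found at the same cost. We prove that in general no algorithm finds one with $O(m+n)$ payoff queries. Already for zero-sum games with payoffs in $\{0,\dots,K\}$, deterministic algorithms need $\Omega((m+n)\log\kappa)$ queries and randomized algorithms need $\Omega((m+n)\log\log\kappa)$, where $\kappa=\min(m,n,K)$. The deterministic bound is tight when $K$ is at most polynomial in $\min(m,n)$. For arbitrary real payoffs we give a deterministic algorithm with running time $O((m+n)\log(m+n)\log\min(m,n))$, within one logarithmic factor of the lower bound. In the non-zero-sum case, our upper bounds assume that the algorithm may select the outcome when several pairs are matched. The lower bounds hold with or without this assumption.

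## 1. Introduction

### 1.1. Main results

Let $A=\{1,\dots,m\}$ and $B=\{1,\dots,n\}$ be the items of Alice and Bob. Their strategies are the non-decreasing mappings $x:A\to B$ and $y:B\to A$. We view the outcomes $(i,j)\in A\times B$ as the cells of a matrix and put
$$C_x=\{(i,x(i))\mid i\in A\},\qquad D_y=\{(y(j),j)\mid j\in B\}.$$
The cells of $G(x,y)=C_x\cap D_y$ are called *deals*. There is at least one, since the non-decreasing mapping $y\circ x$ has a fixed point. A *game form* $g\in G$ selects a deal $g(x,y)$ for each pair of strategies.

Given payoffs $u_A,u_B:A\times B\to\mathbb R$, call a triple $(x,y,o)$ with $o\in G(x,y)$ an *equilibrium* if
$$u_A(o)=\max_{D_y}u_A,\qquad u_B(o)=\max_{C_x}u_B. \tag{1}$$
Against $y$, Alice can obtain any cell of $D_y$ by a constant strategy, and she can obtain no other cell. The same holds for Bob and $C_x$. Hence $(x,y)$ is a Nash equilibrium for the game form $g$ if and only if $(x,y,g(x,y))$ satisfies (1).

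Gurvich and Koshevoy [GK] introduced these games and proved that a Nash equilibrium exists for all $g$ and all payoffs. They give an algorithm with running time stated to be linear in $mn$. Gurvich and Naumova [GN] later computed special, lexicographically safe, equilibria in polynomial time.

We ask how far the bound $mn$ can be lowered. The natural target is $O(m+n)$. Indeed, (1) involves at most $m+n-1$ cells, and the greedy procedure of [GK] solves a win-lose game after reading at most that many. We show that this target cannot be reached.

A *query* reveals both payoffs of one cell. A randomized algorithm must be correct with probability at least $2/3$ on every input. Queries are counted in the worst case. Throughout, $m,n,K\ge2$, logarithms are binary, and
$$N=m+n,\qquad \mu=\min(m,n),\qquad \kappa=\min(m,n,K).$$
We obtain the following bounds for finding an equilibrium.

- Deterministic algorithms need $\Omega(N\log\kappa)$ queries, even for zero-sum games in which $u_A$ takes values in $\{0,\dots,K\}$ (Theorem 1).
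- For the same games, randomized algorithms need $\Omega(N\log\log\kappa)$ queries (Theorem 2).
- If $u_A$ takes values in $\{0,\dots,K\}$, deterministic time $O(N\log K)$ suffices. So the deterministic complexity is $\Theta(N\log K)$ for $K\le\mu^{O(1)}$ (Theorem 3).
- For arbitrary real payoffs, deterministic time $O(N\log N\log\mu)$ suffices (Theorem 4).

The lower bounds are unconditional and apply to every fixed $g\in G$. The algorithms output a triple $(x,y,o)$. In the zero-sum case $(x,y)$ is then a Nash equilibrium for every $g\in G$. In general it is one for every $g$ with $g(x,y)=o$. This is weaker than the conclusion of [GK], whose equilibrium is *simple*, that is, has a unique deal.

We know of no earlier lower bound beyond the trivial $\Omega(N)$. Two related problems have been studied more. The first is to find a strict saddlepoint of a matrix. When one exists, it equals the value of the zero-sum bargaining game, and the staircase walk of Section 2 is a known test for it [DHJKW]. It can be found with $O(N)$ queries [BCF+], and even in deterministic time $O(N)$ [Dal]. By Theorems 1 and 2, these results do not extend to the bargaining value of an arbitrary matrix.

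The second is the discrete Fréchet distance with one-sided shortcuts, a similar bottleneck problem with a linear-time greedy decision procedure. For points in the plane it was solved in randomized time $O(N^{6/5+\varepsilon})$ in [AFKKS] and $\tilde O(N^{8/7})$ in [CH].

Section 2 reduces equilibria to values and rectangular matrices to square ones. Section 3 contains the lower bounds and Section 4 the algorithms. In Section 5 we show that the equilibria of [GN] need $\Omega(mn)$ queries.

### 1.2. Examples

Consider the zero-sum game with
$$u_A=\begin{pmatrix}2&7&1\\9&5&3\\4&8&6\end{pmatrix}.$$
Start in the upper left corner. Move down from entries that are at least $t$, and right from the others. For $t=5$ we move down from the entries $7,5,8$. They form $C_x$ for $x=(2,2,2)$, so Alice can guarantee $5$. For $t=6$ we move right from the entries $2,5,3$. They form $D_y$ for $y=(1,2,2)$, so Bob can hold her to $5$. Thus $(x,y,(2,2))$ is an equilibrium, and five entries certify it.

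The choice of the deal may matter in a non-zero-sum game. Let $m=n=2$, and let both players get $1$ at $(1,1)$ and $0$ elsewhere. The two identity mappings have the deals $(1,1)$ and $(2,2)$. Only the first satisfies (1).

### 1.3. Interpretation

Suppose that a mediator is to recommend a stable agreement and must pay for the appraisal of each possible exchange. Checking a recommendation costs at most one appraisal per item. So does solving a game in which every exchange is a win for one side and a loss for the other.

With finer payoffs, the mediator can run a binary search over such win-lose games. One could hope that the appraisals made in the early rounds would make the later rounds almost free. Theorem 1 shows that, for $K\le\mu^{O(1)}$, no deterministic method saves more than a constant factor in the worst case.

## 2. Basic properties of the value

The *value* of a real $m\times n$ matrix $u$ is
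$$v=v(u)=\max_x\min_{C_x}u.$$

For a threshold $t\in\mathbb R\cup\{+\infty\}$, define the *$t$-walk* as follows. At time $0$ it is in $(1,1)$. From a cell $(i,j)$ of the matrix it moves down to $(i+1,j)$ if $u(i,j)\ge t$, and right to $(i,j+1)$ otherwise. In row $m+1$ it always moves right, and in column $n+1$ it always moves down. It stops at time $M=m+n-1$, in $(m+1,n)$ or in $(m,n+1)$.

Let $p_t(r)$ be its column at time $r$, and put $p_t(r)=p_t(M)$ for $r>M$. This walk is the greedy procedure of [GK]. Part (b) below is their tightness theorem in the min-max form of [EF].

**Proposition 1.**

(a) *For each $r$, the column $p_t(r)$ is non-decreasing in $t$ and ranges within a set of at most $\mu+1$ consecutive integers.*

(b) *We have $t\le v$ if and only if $p_t(M)=n$. Moreover, $v=\min_y\max_{D_y}u$.*

(c) *If $(x,y,o)$ is an equilibrium for $u_A=u$ and $u_B=-u$, then every deal of $(x,y)$ has payoff $v$ and satisfies (1).*

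*Proof.* (a) Each step increases the column by $0$ or $1$, so two walks cannot change their order without meeting. From a common cell, the walk with the larger threshold moves right whenever the other does. At a given time, all walks lie on one antidiagonal of an $(m+1)\times(n+1)$ array.

(b) If the walk ends in $(m+1,n)$, the cells from which it moved down form a set $C_x$ on which $u\ge t$. Hence $t\le v$. Otherwise, the cells from which it moved right form a set $D_y$ on which $u<t$. Since $D_y$ meets every $C_x$, we get $v<t$. Taking $t$ slightly above $v$ yields $\min_y\max_{D_y}u\le v$. The opposite inequality follows from $C_x\cap D_y\ne\emptyset$.

(c) By (1) and (b), $v\ge\min_{C_x}u=u(o)=\max_{D_y}u\ge v$. Every deal lies in both sets. $\Box$

By (c), an equilibrium of a zero-sum game and one more query give the value. So it suffices to prove lower bounds for computing $v$. By (b), the transpose of $K-u$ has value $K-v$, so we may assume $m\le n$. The next claim reduces the task to square matrices.

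**Proposition 2.** *Let $3\le m\le n$, $\ell=\lfloor m/3\rfloor$ and $q=\lfloor n/(3\ell)\rfloor$, so that $q\ell\ge N/12$. Suppose that an algorithm computes the value of $m\times n$ matrices with entries in $\{0,\dots,K\}$ by $Q$ queries.*

(a) *If it is deterministic, then $Q/q$ queries suffice deterministically for $\ell\times\ell$ matrices with such entries.*

(b) *If it is randomized, then $24Q/q$ queries suffice for these matrices with success probability at least $1/2$.*

*Proof.* Split the first $3\ell q$ columns into consecutive groups $J_1,\dots,J_{3\ell}$ of size $q$. Given an $\ell\times\ell$ matrix $u$, write $u(i,j)$ in one *marked* cell of the block $\{i\}\times J_{i+2j}$. Fill the rest of the first $\ell$ rows with $0$ and all other rows with $K$. Call the resulting matrix $U$.

For any choice of the marks, $v(U)=v(u)$. Indeed, for a strategy $x$ in $u$ the indices $i+2x(i)$ increase strictly, so the corresponding marked cells extend to a strategy in $U$. Conversely, a strategy guaranteeing a positive payoff in $U$ uses marked cells in the first $\ell$ rows. If these correspond to $(i,j_i)$, then $i+2j_i\le i+1+2j_{i+1}$, and hence $j_i\le j_{i+1}$.

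Now simulate the algorithm on $U$, querying $u$ only when a marked cell is hit. We may assume that no query is repeated.

For (a), regard the last unqueried cell of each block as marked. Each query to $u$ then accounts for $q$ queries to $U$.

For (b), choose the marks independently and uniformly. At most $2Q/q$ blocks receive more than $q/2$ queries, and each gives at most one hit. A query among the first $q/2$ in its block is a hit with conditional probability at most $2/q$. So the expected number of hits is at most $4Q/q$. Abort if more than $24Q/q$ queries to $u$ are needed. By Markov's inequality this happens with probability at most $1/6$. $\Box$

For the upper bounds we need to pass from the value to an equilibrium. Here the game need not be zero-sum.

**Proposition 3.** *Given $v=v(u_A)$, one can find an equilibrium $(x,y,o)$ in time $O(N)$, for any $u_B$.*

*Proof.* Write $u=u_A$. Put $x_0(0)=1$, $y_0(n+1)=m$, and
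$$x_0(i)=\min\{j\ge x_0(i-1)\mid u(i,j)\ge v\},\qquad y_0(j)=\max\{i\le y_0(j+1)\mid u(i,j)\le v\}.$$
These greedy strategies are well defined, since by Proposition 1(b) both players can guarantee $v$. Let $(a,b)$ be a deal of $(x_0,y_0)$. Define
$$x(i)=\begin{cases}x_0(i),&i\le a,\\ \max\{j\in B\mid y_0(j)<i\},&i>a,\end{cases}
\qquad
y(j)=\begin{cases}\min\{i\in A\mid x_0(i)>j\},&j<b,\\ y_0(j),&j\ge b.\end{cases}$$
We have $x(i)\ge b$ for $i>a$ and $y(j)\le a$ for $j<b$, so both mappings are non-decreasing.

If $i>a$ and $j=x(i)$, then $y_0(j)<i\le y_0(j+1)$, whence $u(i,j)>v$. If $j<b$ and $i=y(j)$, then $x_0(i-1)\le j<x_0(i)$, whence $u(i,j)<v$. Thus $u\ge v$ on $C_x$ and $u\le v$ on $D_y$. Furthermore,
$$j<x(i)\ \Rightarrow\ y(j)\le i,\qquad\quad j>x(i)\ \Rightarrow\ y(j)\ge i. \tag{2}$$
To see this, consider four cases.

- For $i\le a$ and $j<b$, use the definition of $y$.
- For $i>a$ and $j\ge b$, use the definition of $x$.
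- For $i\le a$ and $j\ge b$, we have $j\ge x(i)$ and $y(j)\ge a\ge i$.
- For $i>a$ and $j<b$, we have $j<x(i)$ and $y(j)\le a<i$.

Let $o=(i^*,j^*)$ maximize $u_B$ on $C_x$, and change $y(j^*)$ to $i^*$. By (2), $y$ remains non-decreasing. Now $o$ is a deal, and all other cells of $D_y$ have $u\le v\le u(o)$. So (1) holds. Each step is a linear scan. $\Box$

## 3. Lower bounds

If $m\le n$, the first row of $u$ consists of zeros and ones, and all other entries are $1$, then $v$ is the disjunction of $n$ bits. This gives the bound $\Omega(N)$, also for randomized algorithms. Hence we may assume that $\kappa$ exceeds a large constant. By Proposition 2, it remains to prove the bounds $\Omega(\ell\log\min(\ell,K))$ and $\Omega(\ell\log\log\min(\ell,K))$ for the value of an $\ell\times\ell$ matrix.

Hiding a monotone path is a familiar device in lower bounds for fixed points; see, for example, [EPRY]. In our matrices a whole band of parallel walks can be shifted by changing a few antidiagonals. We use this to force $\Omega(\ell)$ new queries in each of a sequence of nested bands.

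### 3.1. Words and bands

Fix a positive integer $S\le\ell/4$ and put $T=\ell-1-S$. The cell $(i,j)$ can be visited only at time $r=i+j-2$. Put
$$u(i,j)=j\quad\text{if } r<T,\qquad\qquad u(i,j)=\ell-j\quad\text{if } r\ge\ell-1.$$
The remaining *middle* cells occupy $S$ antidiagonals. For $1\le s\le S$, denote by $[s,p]$ the middle cell in column $p$ with $r=T+s-1$.

Each middle cell carries a *bit*. Bit $0$ stands for the entry $\ell$, and bit $1$ for the entry $0$. Thus, for $1\le t\le\ell$, the $t$-walk adds the bit of the current middle cell to its column number.

For a word $z\in\{0,1\}^S$ with $|z|$ ones, define
$$c(z)=\Big\lfloor\frac{\ell-|z|}2\Big\rfloor,\qquad
\gamma_s(z)=c(z)+\sum_{r<s}z_r=\Big\lfloor\frac12\Big(\ell+\sum_{r<s}z_r-\sum_{r\ge s}z_r\Big)\Big\rfloor. \tag{3}$$
The *band* $\mathcal B(z,w)$ is the set of middle cells $[s,p]$ with $-w<p-\gamma_s(z)\le w$.

**Proposition 4.** *If every cell $[s,p]\in\mathcal B(z,1)$ carries the bit $z_s$, then $v(u)=c(z)$, whatever the other bits are.*

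*Proof.* Let $t\in\{c(z),c(z)+1\}$. Then $1\le t\le T+1$. The $t$-walk moves right until column $t$ and then down, so $p_t(T)=t$. By induction on $s$, it stays in $\mathcal B(z,1)$ and reads the word $z$. At time $\ell-1$ it is therefore in column $p=t+|z|$, still inside the matrix.

From there it goes straight down if $\ell-p\ge t$, and straight to the right otherwise. By Proposition 1(b), $t\le v$ if and only if $2t+|z|\le\ell$. This holds for $t=c(z)$ and fails for $t=c(z)+1$. Since $v$ is an integer, $v=c(z)$. $\Box$

**Remark 1.** The entries above may exceed $K$. This does no harm as long as the values of the matrices lie within $K/2$ of a fixed integer $c_0$. Subtract $c_0-\lfloor K/2\rfloor$ from all entries and truncate them to $[0,K]$. A non-decreasing transformation of the entries acts in the same way on the value, so the original value can be recovered. A query to the new matrix costs one query to the old one.

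### 3.2. Deterministic algorithms

**Theorem 1.** *Every deterministic algorithm that finds an equilibrium in all zero-sum $m\times n$ games with $u_A$ taking values in $\{0,\dots,K\}$ makes $\Omega(N\log\kappa)$ queries.*

*Proof.* Let $w_0=2^H$ be the largest power of two not exceeding $\min(K/2,\sqrt\ell/8)$. Then $H=\Omega(\log\min(\ell,K))$. Put
$$W=\lfloor\ell/(16w_0)\rfloor,\qquad S=4w_0W.$$
Then $W\ge4w_0\ge2H$ and $\ell/8\le S\le\ell/4$. Divide the positions $1,\dots,S$ into $W$ consecutive *windows* of length $4w_0$.

An adversary keeps a word $z$ and a width $w$. Initially $z=0101\ldots01$ and $w=w_0$. It answers a new query $[s,p]$ with the current bit $z_s$. There are $H$ phases, with $w=w_0,w_0/2,\dots,2$. A phase ends when $\mathcal B=\mathcal B(z,w)$ contains $S/8$ queried cells, counting those of earlier phases. Then $z$ is changed inside one window and $w$ is halved. We maintain two properties:

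- (a) every queried cell $[s,p]\in\mathcal B$ has received the answer $z_s$;
- (b) at the start of a phase, $\mathcal B$ contains at most $3S/32$ queried cells.

Consider any moment of a phase, including its end. At least $W/2$ windows have never been changed. In one of them, the number of queried cells of $\mathcal B$ is at most $(S/8)/(W/2)=w_0$.

Call a position $s$ *free* if no cell $[s,p]\in\mathcal B$ has been queried. The chosen window has $2w_0$ zeros and $2w_0$ ones. So it has at least $w$ free zeros and at least $w$ free ones. Obtain $z^+$ from $z$ by flipping $w$ free ones in this window, and $z^-$ by flipping $w$ free zeros in it. Put $\mathcal B^\pm=\mathcal B(z^\pm,w/2)$.

Since $w$ is even, (3) gives
$$c(z^\pm)=c(z)\pm w/2.$$
The difference $\gamma_s(z^+)-\gamma_s(z)$ equals $w/2$ before the window and $-w/2$ after it. Inside the window it lies between these numbers. For $z^-$ the signs are reversed. Consequently $\mathcal B^+$ and $\mathcal B^-$ are contained in $\mathcal B$. Outside the window they are its two disjoint halves.

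Only free positions were flipped, so (a) holds for both pairs $(z^\pm,w/2)$. By Proposition 4, the answers given so far are consistent with a matrix of value $c(z^+)$ and with a matrix of value $c(z^-)$. Both values differ from the initial $c(z)$ by at most $w_0/2+w_0/4+\dots\le K/2$, so Remark 1 applies. Hence an algorithm computing the value cannot stop during a phase.

At the end of a phase, $\mathcal B^+\cap\mathcal B^-$ contains at most $w_0\le S/16$ queried cells. So one of the two bands contains at most
$$\frac12\Big(\frac S8+\frac S{16}\Big)=\frac{3S}{32}$$
queried cells. The adversary continues with that band and its word, which preserves (a) and (b).

By (b), each phase takes at least $S/32$ new queries. The total is at least $HS/32\ge H\ell/256$. $\Box$

### 3.3. Randomized algorithms

The above adversary changes the word where the algorithm has not looked, so the argument does not apply to random sampling. We now hide each shift in random noise. Resampling about $k$ bits moves the value by about $\sqrt k$. The next band is made so thin, and its noise so sparse, that the algorithm is unlikely to notice it before reading much of the current band. The widths then decrease doubly exponentially, as the uncertainty does in interpolation search [YY].

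**Theorem 2.** *Let $\kappa\ge4$. Every randomized algorithm that finds an equilibrium with probability at least $2/3$ in all zero-sum $m\times n$ games with $u_A$ taking values in $\{0,\dots,K\}$ makes $\Omega(N\log\log\kappa)$ queries.*

*Proof.* Put $S=4\lfloor\ell/16\rfloor$ and
$$k_h=2^{6^{2H-h}},\qquad h=1,\dots,H,$$
where $H$ is the largest integer for which $k_1\le\min(S,K/4)$. Then $k_h=k_{h+1}^6$ and $H=\Omega(\log\log\min(\ell,K))$. We may assume that $H$ is large.

*The random matrix.* Let $z^0$ be the zero word. At *level* $h=1,\dots,H$, choose a set $R_h\subseteq\{1,\dots,S\}$ that contains each position with probability $k_h/S$. Obtain $z^h$ from $z^{h-1}$ by replacing the bits in $R_h$ with fair random bits. All choices are independent. Put
$$\mathcal B_h=\mathcal B(z^{h-1},2k_h).$$
This band depends only on the levels before $h$.

In the matrix $u^h$, the cell $[s,p]$ carries the bit $z^e_s$, where $e$ is the largest index $e\le h$ with $[s,p]\in\mathcal B_e$. If there is no such index, take $e=0$. The input will be $u^H$.

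We shall exclude four kinds of bad events. The first is:

- (E1) $|R_h|>2k_h$ for some $h$.

By Chebyshev's inequality it has probability at most $\sum_h1/k_h$. If it does not occur, then $|\gamma_s(z^h)-\gamma_s(z^{h-1})|\le k_h$ for all $s$ and $h$, by (3). Hence
$$\mathcal B_1\supseteq\mathcal B_2\supseteq\dots\supseteq\mathcal B_H\supseteq\mathcal B(z^H,1). \tag{4}$$
By Proposition 4, $v(u^H)=c(z^H)$. This number is within $2k_1\le K/2$ of $c(z^0)$, so Remark 1 applies. It also follows from (4) that
$$u^h\text{ and }u^H\text{ differ only at cells }[s,p]\in\mathcal B_{h+1}\text{ with }s\in R_{h+1}\cup\dots\cup R_H. \tag{5}$$

By averaging over the random choices of an algorithm, it suffices to prove the following. A deterministic algorithm that makes at most $Q=HS/4$ distinct queries finds the value with probability less than $1/2$. Fix such an algorithm.

*One level.* In *experiment $h$*, run the algorithm on $u^h$. Cut it off immediately after its $(S/2)$-th query in $\mathcal B_h$, unless it halts earlier.

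Condition on the levels before $h$. The pairs $\xi_s=(\mathbf 1[s\in R_h],z^h_s)$ are then independent. All entries outside $\mathcal B_h$ are fixed, and the entry of $[s,p]\in\mathcal B_h$ is determined by $\xi_s$. Reveal $\xi_s$ when the first such cell is queried, and condition also on everything revealed in the experiment. This determines the queried cells and the output, if there is one. At least $S/2$ of the pairs $\xi_s$ remain unrevealed, and they keep their original product distribution.

The number $\rho$ of unrevealed positions in $R_h$ is binomial with mean at least $k_h/2$. By Chebyshev's inequality, $\rho<k_h/4$ with probability at most $8/k_h$. Given $R_h$, the signed sum in (3) for $z^h$ is a constant plus a binomial variable with parameters $\rho$ and $1/2$. If $\rho\ge k_h/4$, it takes any one value with probability at most $1/\sqrt\rho\le2/\sqrt{k_h}$. Each value of $\gamma_s$ arises from two values of this sum. Therefore, for every $s$ and every integer $a$, conditionally on the experiment,
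$$\Pr[\gamma_s(z^h)=a]\le\frac8{k_h}+\frac4{\sqrt{k_h}}\le\frac5{\sqrt{k_h}}. \tag{6}$$

For $h<H$, let $F_h$ be the set of cells of $\mathcal B_{h+1}$ queried in experiment $h$. A given cell $[s,p]$ lies in $\mathcal B_{h+1}$ for $4k_{h+1}$ values of $\gamma_s(z^h)$. So (6) gives
$$\mathbb E|F_h|\le Q\cdot\frac{20k_{h+1}}{\sqrt{k_h}}=\frac{5HS}{k_{h+1}^2}.$$

The remaining bad events are:

- (E2) $|F_h|>S/4$ for some $h<H$;
- (E3) for some $h<H$, a cell $[s,p]\in F_h$ has $s\in R_{h+1}\cup\dots\cup R_H$;
- (E4) in experiment $H$, the algorithm halts before the cut-off and outputs $c(z^H)$.

For a fixed $h$, event (E2) has probability at most $20H/k_{h+1}^2$, by Markov's inequality. The set $F_h$ is independent of the levels after $h$. Hence, for a fixed $h$, event (E3) has probability at most
$$\mathbb E|F_h|\cdot\sum_{e>h}\frac{k_e}S\le\frac{10H}{k_{h+1}}.$$
Since $c=\gamma_1$, event (E4) has probability at most $5/\sqrt{k_H}$, by (6). Together, (E1)–(E4) have probability $O(H^2/\sqrt{k_H})$. As $k_H=2^{6^H}$, this is less than $1/2$ for large $H$.

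*Counting the queries.* Suppose that no bad event occurs and that the algorithm is correct on $u^H$. Since (E4) fails, it makes at least $S/2$ queries in $\mathcal B_H$. By (4), it does so in every $\mathcal B_h$. Let its $\tau_h$-th query be the $(S/2)$-th one in $\mathcal B_h$.

By (5) and the failure of (E3), the first $\tau_h$ queries of the run on $u^H$ are exactly those of experiment $h$. Since (E2) fails, at most $S/4$ of them lie in $\mathcal B_{h+1}$. Thus $\tau_{h+1}\ge\tau_h+S/4$ for all $h<H$. Also $\tau_1\ge S/2$, so $\tau_H>HS/4=Q$, a contradiction.

Hence the algorithm can be correct only when a bad event occurs. $\Box$

## 4. Upper bounds

In the running times below, a query, a comparison of payoffs, and an arithmetic operation on indices or integer payoffs each take unit time.

### 4.1. Integer payoffs

**Theorem 3.** *If $u_A$ takes values in $\{0,\dots,K\}$ and $u_B$ is arbitrary, then an equilibrium $(x,y,o)$ can be found deterministically in time $O(N\log K)$. For $K\le\mu^{O(1)}$, the deterministic query complexity is $\Theta(N\log K)$, both for these games and for the zero-sum games among them.*

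*Proof.* By Proposition 1(b), binary search finds $v(u_A)$ with $\lceil\log(K+1)\rceil$ walks. Then apply Proposition 3. The lower bound is Theorem 1. $\Box$

**Remark 2.** Let the payoffs lie in $[0,1]$, and require (1) only up to an additive error $\varepsilon$, where $1/\mu\le\varepsilon\le1/3$. The deterministic query complexity of this problem is $\Theta(N\log(1/\varepsilon))$. For the upper bound, round $u_A$ down to multiples of $\varepsilon$. For the lower bound, take $K=\lceil1/\varepsilon\rceil-1$, let $u_A$ take values in $\{0,1/K,\dots,1\}$, and put $u_B=1-u_A$. Since $1/K>\varepsilon$, every approximate equilibrium is then exact.

### 4.2. Real payoffs

For real payoffs there is no short list of thresholds to search. As in parametric search [Meg], we follow the walk of the unknown threshold $v$ while narrowing an interval that contains it.

Comparing a number with $v$ costs a whole walk. So we make most choices tentatively, by short walks, and arrange that a wrong choice also yields progress. Tentative discards were used for other fixed-point problems in [KS].

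Consider intervals $I=(\alpha,\beta]$ with $-\infty\le\alpha<\beta\le+\infty$. Write $p_{\alpha+}$ for the walk of a threshold slightly above $\alpha$. It is traced by testing $u(i,j)>\alpha$.

A *state* $\sigma=(I,s)$ consists of such an interval and a time $s\le3M$ at which all the walks $p_t$, $t\in I$, are in the same column. This column is stored with the state. Define
$$\omega_I(r)=p_\beta(r)-p_{\alpha+}(r)+1,\qquad
\Phi(I,s)=\sum_{r=s+1}^{3M}\big(1+\lceil\log\omega_I(r)\rceil\big).$$
By Proposition 1(a), $1\le\omega_I(r)\le\mu+1$, and $\omega_I(r)$ does not increase when $I$ shrinks. The potential $\Phi$ is used only in the analysis.

**Proposition 5.** *Let $\sigma=(I,s)$ be a state and $d\ge0$ an integer with $s+2^{d+1}\le3M$. In time $O((d+1)2^d)$ one can find at most three states whose intervals partition $I$ and such that each of them, $\sigma'=(I',s')$, satisfies*
$$s\le s'\le s+2^{d+1},\qquad \Phi(\sigma')\le\Phi(\sigma)-2^d.$$

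*Proof.* Let $I=(\alpha,\beta]$. For $d=0$, read the current entry if the walks are still inside the matrix. Cut $I$ at this entry if it lies strictly between $\alpha$ and $\beta$. In each part all walks make the same next step, so we can take $s'=s+1$.

Let $d\ge1$ and $L=2^{d+1}$. Trace $p_{\alpha+}$ and $p_\beta$ from time $s$ to time $s+L$. Let $s^*$ be the last of these times at which they agree, and put $E=\{s^*+1,\dots,s+L\}$. By monotonicity, $(I,s^*)$ is a state. If $E$ is empty, return this state.

Otherwise, for each $r\in E$, the columns from $p_{\alpha+}(r)$ to $p_\beta(r)$ number $\omega_I(r)\ge2$. Divide them into a left part of size $\lceil\omega_I(r)/2\rceil$ and a right part of size $\lfloor\omega_I(r)/2\rfloor$. Call $t\in I$ *low* if $p_t(r)$ lies in the left part for at least half of all $r\in E$.

The walks are monotone in $t$. They do not change on an interval $(e,e']$ between consecutive entries of the matrix. Thresholds just above $\alpha$ are low, and $\beta$ is not. So the low thresholds form an interval $(\alpha,\theta]$ with $\alpha<\theta<\beta$. We do not compute $\theta$. However, for any $\eta\in(\alpha,\beta)$ we can decide whether $\theta>\eta$ in time $O(L)$, by tracing $p_{\eta+}$.

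Apply the procedure with $d-1$ to $\sigma$, and select the resulting state whose interval contains $\theta$. Its time is at most $s+2^d$, so the procedure with $d-1$ applies to it too. Apply it, and again select the state containing $\theta$. We obtain a state $\sigma_2=((\alpha_2,\beta_2],s_2)$ with
$$s_2\le s+L,\qquad \Phi(\sigma_2)\le\Phi(\sigma)-2^d.$$
Return $\sigma_2$ together with the states $((\alpha,\alpha_2],s^*)$ and $((\beta_2,\beta],s^*)$, omitting empty intervals.

It remains to check the two outer states. Since $\alpha_2<\theta\le\beta_2$, all thresholds of the first are low, and no threshold of the second is low. Consider the largest walk of the first and the smallest walk of the second. They show that, for either outer interval $I'$,
$$\omega_{I'}(r)\le\lceil\omega_I(r)/2\rceil\quad\text{for at least }|E|/2\text{ times }r\in E.$$
For every integer $\omega\ge2$ we have $\lceil\log\lceil\omega/2\rceil\rceil=\lceil\log\omega\rceil-1$. Hence the potential decreases by at least
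$$(s^*-s)+|E|/2\ge L/2=2^d.$$

The procedure makes two recursive calls with $d-1$ and spends additional time $O(2^d)$. This gives the stated running time. $\Box$

**Theorem 4.** *For arbitrary real payoffs, an equilibrium $(x,y,o)$ can be found deterministically in time $O(N\log N\log\mu)$. The algorithm uses the payoffs only through comparisons.*

*Proof.* We compute $v=v(u_A)$. Put $d=\lfloor\log M\rfloor$ and start with the state $((-\infty,+\infty],0)$. While the time of the state is less than $M$, apply Proposition 5 and keep the state whose interval contains $v$. By Proposition 1(b), at most two whole walks identify it.

A round takes time $O(N\log N)$ and decreases $\Phi$ by at least $2^d>M/2$. The potential is non-negative, and initially it is $O(M\log\mu)$. So there are $O(\log\mu)$ rounds.

In the final state $((\alpha,\beta],s)$ we have $s\ge M$ and $v\in(\alpha,\beta]$. Hence $p_\beta(M)=p_v(M)=n$, which gives $\beta\le v$. Thus $v=\beta$, and Proposition 3 completes the proof. $\Box$

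## 5. Lexicographically safe equilibria may require $\Omega(mn)$ queries

Suppose that $u_A$ has no ties. A strategy $x$ is *lexicographically safe* if the increasing list of Alice's payoffs on $C_x$ is lexicographically largest. Gurvich and Naumova [GN] proved that such a strategy extends to a simple Nash equilibrium. For these equilibria the bound $mn$ cannot be lowered.

**Proposition 6.** *Every randomized algorithm that finds Alice's lexicographically safe strategy with probability at least $2/3$, for all real payoffs without ties, makes $\Omega(mn)$ queries.*

*Proof.* Put $u_A(i,j)=i(n+1)-j$. Choose a cell $(i_0,j_0)$ with $j_0\ge2$, and raise its payoff to $i_0(n+1)$. There are no ties, and every entry of a row is smaller than every entry of the next row.

So the lexicographically safe strategy maximizes $u_A(1,x(1))$, then $u_A(2,x(2))$, and so on. It has $x(i)=1$ for $i<i_0$ and $x(i)=j_0$ for $i\ge i_0$. Thus it identifies the chosen cell, and finding it amounts to an unstructured search among $m(n-1)$ cells. $\Box$

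**Remark 3.** Three questions remain open; we state them for $m=n$.

- For payoffs in $\{0,\dots,n\}$, the randomized query complexity lies between $\Omega(n\log\log n)$ and $O(n\log n)$. What is its order?
- For real payoffs, the deterministic query complexity lies between $\Omega(n\log n)$ and $O(n\log^2n)$. What is its order?
- Our lower bounds apply to simple equilibria of non-zero-sum games. Do the bounds of Theorems 3 and 4 hold for them as well?
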